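# Optimal Mistake Bounds for Tracking Linear-threshold Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many mistakes are needed to track a shifting linear-threshold concept. Let $H$ be the total shift of the target weights, $\delta$ the margin, $\lambda$ a bound on the one-norm of the instances, and $N$ the total noise. Mesterharm (2003) proved that a version of Winnow makes $O(H\ln(\lambda/(\delta\zeta))/\delta^2+N/\delta)$ mistakes, where $\zeta$ is the smallest positive attribute value. We show that the optimal bound is

$$\Theta\left(\frac{H\ln(1+\delta\sqrt{\lambda})}{\delta^2}+\frac{N}{\delta}\right).$$

The first term is at most $H\sqrt\lambda/\delta$, so on sparse instances the cost of tracking is linear, rather than quadratic, in the inverse margin. The bound does not involve $\zeta$, the number of attributes, or any further restriction on the target weights. It is attained by an algorithm with a randomized polynomial-time implementation. The lower bound holds for every learner, even on binary instances.

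**Keywords:** Concept Tracking, On-line Learning, Mistake Bounds, Winnow, Work Functions

## 1. Introduction

This paper gives matching upper and lower bounds on the number of mistakes needed to learn a linear-threshold function whose weights change over time.

We work in the on-line model of Littlestone (1988). On trial $t$ the learner sees $X^t\in[0,1]^n$, guesses a label, and is then told the true label. Apart from noise, that label says whether $U^t\cdot X^t\ge1$, where $U^t$ is an unknown nonnegative weight vector that an adversary may alter between trials.

Mesterharm (2003), extending work on shifting disjunctions by Auer and Warmuth (1998), analyzed Winnow with a minimum weight in this model. He obtained the bound

$$O\left(H\ln\left(\frac{\lambda}{\delta\zeta}\right)\Big/\delta^2+N/\delta\right). \tag{1}$$

He pointed out that (1) diverges as $\zeta\to0$, gave remedies that introduce other logarithmic factors, and raised the question of lower bounds.

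We replace the logarithm in (1) by $\ln(1+\delta\sqrt\lambda)$ and prove that no learner can do better by more than a constant factor. There are two regimes. When $\lambda\ge1/\delta^2$, a unit of shift costs $\Theta(\ln(2\lambda\delta^2)/\delta^2)$ mistakes. When $\lambda\le1/\delta^2$, it costs only $\Theta(\sqrt\lambda/\delta)$, which is a polynomial improvement on (1).

Two other families of methods apply to this problem. The first consists of Perceptron, $p$-norm and mirror descent methods for moving targets (Herbster and Warmuth, 2001, Kivinen et al., 2002, Cesa-Bianchi et al., 2012, Jacobsen and Cutkosky, 2022). These depend weakly or not at all on $n$, but the resulting mistake bounds are quadratic in $1/\delta$. The second consists of methods for chasing convex functions (Sellke, 2020, Argue et al., 2020) and for dynamic regret with curved losses (Zhang et al., 2025). Chasing yields a bound linear in $1/\delta$, but the guarantees in this family grow polynomially with $n$.

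The closest recent work concerns fixed targets. Bullins et al. (2026) show that the sequential fat-shattering dimension of the one-norm ball, acting on instances of unit two-norm, is $\tilde O(1/\delta)$. Martínez-Rubio and Guzmán (2026) obtain a corresponding efficient algorithm by chasing nested convex sets. These results give mistake bounds that are nearly linear in $1/\delta$ for a fixed concept without noise. Our bounds allow shifts and noise, and they lose no logarithmic factors.

Several parts of our method are borrowed. The potential, an average of perturbed minima of a work function, is modeled on that of Sellke (2020). Absorbing a new loss into a translation of the perturbation is the argument of Kalai and Vempala (2005). The perturbation density is the classical minimizer of Fisher information on an interval (see Bickel, 1981). Martínez-Rubio and Guzmán (2026) also split a weight vector into two parts and perturb just one of them.

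What we add is a regularizer and a perturbation whose slopes fit inside the cost of shifting the concept, along with a stability argument that pays only for the large weights active on the current instance. The threshold of the concept limits the number of such weights, and this produces the exact rate.

Section 2 states the algorithm and the mistake bound, and Section 3 proves the bound. Section 4 proves the lower bound and discusses running time. Section 5 treats some specific problems, and Section 6 concludes.

## 2. Problem Statement and Solution

This section presents the algorithm, the model of shifting concepts, and the main theorem. We write $a_+=\max(a,0)$, apply such operations to vectors coordinatewise, and represent a label $y\in\{0,1\}$ by its sign $s=2y-1$.

### 2.1 Algorithm

The algorithm takes a margin $\delta\in(0,1]$, a size bound $\lambda\ge1$, and a trade-off parameter $\gamma\in(0,1)$. It uses the constants

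$$q=\delta^2,\quad \eta=\frac{\gamma\delta}{8},\quad \kappa=\min\left(\lambda,\frac2{\delta^2}\right),\quad b=\frac{4\pi\sqrt\kappa}{\gamma},\quad B=1+b+\frac{\ln(1+\lambda q)}{\eta}.$$

Weight vectors range over $\mathbb R^n_+$. The cost of moving from $v$ to $u$ is $d(v,u)=\|(u-v)_+\|_1$, which satisfies the triangle inequality. We split $u$ into a light part $\underline u=\min(u,q)$ and a heavy part $\overline u=(u-q)_+$. For $g\in\mathbb R^n_+$, let

$$R_g(u)=\sum_{i=1}^n r(u_i)+g\cdot\overline u-B\sum_{i=1}^n u_i,\qquad r(z)=\frac1\eta\int_0^z\ln\bigl(1+\lambda\min(a,q)\bigr)\,da .$$

This function is convex in $u$. On the light part it is an entropy regularizer of the kind that underlies Winnow. On the heavy part it is linear, with slopes perturbed by $g$.

Let $G$ be a random vector with independent coordinates of density

$$f(z)=\frac2b\sin^2\left(\frac{\pi(z-1)}{b}\right),\qquad 1\le z\le1+b .$$

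The state of the algorithm is a function $W$ on $\mathbb R_+^n$, called the work function.

**Initialization.** Set $W(u)=B\|u\|_1$.

**Prediction on instance $X$.** For $s=\pm1$ define

$$\ell_s(u)=\bigl(\delta-s(u\cdot X-1)\bigr)_+,\qquad F_g=W+R_g,$$

$$\Delta_s(g)=\min_u\bigl(F_g(u)+\ell_s(u)\bigr)-\min_uF_g(u),\qquad p_s=\mathbb E\min\bigl(2\delta,\Delta_s(G)\bigr).$$

We call $p_s$ the price of label $s$. Estimate both prices to within $\gamma\delta/8$, and predict a label with the smaller estimate.

**Update.** If the prediction is correct, do nothing. Otherwise let $s$ be the true sign, and replace $W$ by

$$u\mapsto\min_v\bigl(W(v)+\ell_s(v)+B\,d(v,u)\bigr).$$

With exact prices and a fixed tie-breaking rule the algorithm is deterministic. Section 4.2 shows how to estimate the prices in polynomial time by sampling.

### 2.2 Concept

We use the model of Mesterharm (2003). A concept sequence $C$ specifies, for each trial $t\le T$, weights $U^t\in\mathbb R_+^n$ and a margin $\delta^t\in(0,1]$. If $s^t$ is the sign of the label on trial $t$, the noise on that trial is

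$$\aleph^t=\bigl(\delta^t-s^t(U^t\cdot X^t-1)\bigr)_+ .$$

Set $U^0=U^{T+1}=0$. The total shift of the sequence is

$$H(C)=\sum_{t=1}^{T}\|(U^t-U^{t+1})_+\|_1=\sum_{t=1}^Td(U^{t-1},U^t).$$

The first expression is Mesterharm's. The two agree because each weight starts and ends at zero, so its total decrease equals its total increase. Instances and labels may be chosen adaptively, and our upper bounds hold for all concept sequences simultaneously.

### 2.3 Mistake-bound

The bound uses the following terms.

- $\lambda\ge1$ satisfies $\lambda\ge\max_t\|X^t\|_2^2$.
- $\delta$ satisfies $0<\delta\le\min_t\delta^t$.
- $N=\sum_t\aleph^t$.

Since $\|X\|_2^2\le\|X\|_1$ on $[0,1]^n$, the one-norm bound used in (1) is an admissible value of $\lambda$.

**Theorem 1** *For every concept sequence $C$ and every $\gamma\in(0,1)$, the algorithm makes at most*

$$\frac1{1-\gamma}\left(\frac{38\,H(C)\ln(1+\delta\sqrt\lambda)}{\gamma\,\delta^2}+\frac N\delta\right)$$

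*mistakes. For $\gamma=1/3$ this equals $171\,H(C)\ln(1+\delta\sqrt\lambda)/\delta^2+1.5\,N/\delta$.*

Nothing is lost by assuming $\lambda\ge1$. If all instances have one-norm at most $\lambda<1$, divide them by $\lambda$ and multiply the target weights by $\lambda$. The same bound then follows from $\lambda\ln(1+\delta)\le\ln(1+\delta\sqrt\lambda)$.

## 3. Proof of Mistake-bound

The proof uses the potential

$$\Psi=\mathbb E\min_uF_G(u).$$

The first two lemmas show that $\Psi$ never exceeds $BH(C)+N$ and that a mistake raises it by at least the price of the true label. The remaining lemmas show that the two labels cannot both be cheap.

**Lemma 2** *At all times, $W$ is convex and continuous, $W(u)\ge B\|u\|_1$, and $W(0)\le BH(C)+N$.*

**Proof** Suppose mistakes have occurred on trials $t_1<\dots<t_m$, and let $\ell^j$ be the loss used in the $j$th update. By induction,

$$W(u)=\min_{v^1,\dots,v^m\ge0}\left(B\sum_{j=1}^{m+1}d(v^{j-1},v^j)+\sum_{j=1}^m\ell^j(v^j)\right),\qquad v^0=0,\quad v^{m+1}=u. \tag{2}$$

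This is the value of a linear program, so $W$ is a finite, convex, piecewise linear function on $\mathbb R_+^n$. The triangle inequality gives $W(u)\ge B\,d(0,u)=B\|u\|_1$.

For the last claim take $v^j=U^{t_j}$. The total movement is at most $H(C)$, by the triangle inequality and because the final move to $0$ is free. Also $\ell^j(U^{t_j})\le\aleph^{t_j}$. ■

It follows that $F_g(u)\ge\sum_ir(u_i)\ge0$ for every $g\ge0$. Since $r(z)\to\infty$, all the minima used below are attained.

The constant $B$ was chosen so that a move can never gain more from $R_g$ than it costs. As a result, the movement step of the update leaves the potential unchanged.

**Lemma 3** *Initially $\Psi=0$, and always $\Psi\le BH(C)+N$. A mistake with true sign $s$ increases $\Psi$ by at least $p_s$.*

**Proof** We have $0\le\min F_g\le F_g(0)=W(0)$, which gives the first two claims.

For $g\in[1,1+b]^n$, the function $R_g$ is a sum of one-variable functions whose slopes lie in $[-B,0]$. Hence $R_g(u)+B\,d(v,u)\ge R_g(v)$, with equality at $u=v$. If $W'$ is the updated work function, then

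$$\min_u\bigl(W'(u)+R_g(u)\bigr)=\min_v\bigl(W(v)+\ell_s(v)+R_g(v)\bigr)=\min F_g+\Delta_s(g).$$

Taking expectations proves the third claim. ■

For the next five lemmas, fix $W$ and the current instance $X=(x_1,\dots,x_n)$. We first bound $\Delta_s$ from below. The loss acts on both parts of the weight vector. Its effect on the heavy part is a translation of $g$, and its effect on the light part is controlled by the curvature of $r$.

**Lemma 4** *Let $g\in[1,1+b]^n$ and $s=\pm1$, and let $w$ minimize $F_{g-sX}$ over $\mathbb R_+^n$. Then*

$$\Delta_s(g)\ge\delta-s(w\cdot X-1)-\eta(w\cdot X+1).$$

**Proof** Put $g'=g-sX\ge0$, and let $D(a,c)=r(a)-r(c)-r'(c)(a-c)$. The function $F_{g'}$ is the sum of the differentiable function $\sum_ir(u_i)$ and a convex function. First-order optimality of $w$ therefore gives, for all $v\ge0$,

$$F_{g'}(v)\ge F_{g'}(w)+\sum_iD(v_i,w_i).$$

We also have $F_g(u)=F_{g'}(u)+sX\cdot\overline u$ for all $u$, and $\ell_s(v)\ge\delta-s(v\cdot X-1)$. Combining these facts,

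$$F_g(v)+\ell_s(v)\ge F_g(w)+\delta-s(w\cdot X-1)-\sum_i\bigl(sx_i(\underline v_i-\underline w_i)-D(v_i,w_i)\bigr). \tag{3}$$

Fix $i$, and write $a=\underline v_i+1/\lambda$ and $c=\underline w_i+1/\lambda$. Because $r'$ is nondecreasing and is constant beyond $q$,

$$D(v_i,w_i)\ge D(\underline v_i,\underline w_i)=\frac1\eta\left(a\ln\frac ac-a+c\right).$$

For $|\theta|\le1$, maximizing over $a>0$ shows that

$$\theta(a-c)-\left(a\ln\frac ac-a+c\right)\le c(e^\theta-1-\theta)\le c\,\theta^2 .$$

With $\theta=\eta sx_i$, this bounds the $i$th term of the sum in (3) by $\eta(w_i+1/\lambda)x_i^2$. The whole sum is thus at most $\eta(w\cdot X+1)$. Now minimize (3) over $v$ and use $F_g(w)\ge\min F_g$. ■

The score $w\cdot X$ could be very large, so we pass to a constrained minimizer. It is used only in the analysis. Let

$$K=\{u\ge0: u\cdot X\le1+\delta\}.$$

For $g\ge0$, let the *leader* $u(g)$ be the minimizer of $F_g$ over $K$ that has the least two-norm. It is a measurable function of $g$, since it is the limit as $j\to\infty$ of the minimizers of $F_g(u)+\|u\|_2^2/j$ over $K$, and these are continuous in $g$.

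**Lemma 5** *For $g\in[1,1+b]^n$ and $s=\pm1$, we have $\Delta_s(g)\ge\ell_s(u(g-sX))-3\eta$.*

**Proof** Let $g'=g-sX$ and $z=u(g')\cdot X\le2$. Since $\Delta_s\ge0$, it suffices to prove $\Delta_s(g)\ge\delta-s(z-1)-3\eta$.

If $z<1+\delta$, then $u(g')$ is a local, and hence global, minimizer of $F_{g'}$ on $\mathbb R_+^n$. Lemma 4 gives the claim.

If $z=1+\delta$ and $s=1$, the right side is negative and there is nothing to prove.

Finally suppose $z=1+\delta$ and $s=-1$. Either $u(g')$ is a global minimizer, or all global minimizers lie outside $K$. In both cases some global minimizer $w$ has $w\cdot X\ge z$. For $s=-1$ the bound in Lemma 4 is increasing in $w\cdot X$, so the claim again follows. ■

Next we must show that translating $G$ by $\pm X$ has little effect on the distribution of the leader. When $\lambda$ is large, the distributions of $G$ and $G\pm X$ can be far apart. However, the leader depends on only some coordinates of the perturbation. Let $S(g)=\{i:u_i(g)\ge q\}$.

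**Lemma 6** *If $g,\tilde g\ge0$ agree on $S(g)$, then $u(\tilde g)=u(g)$. Moreover, $\sum_{i\in S(g)}x_i^2\le\kappa$.*

**Proof** In a neighborhood of $u(g)$ we have $\overline u_i=0$ for every $i\notin S(g)$, so $F_g$ and $F_{\tilde g}$ coincide there. Thus $u(g)$ is a local minimizer of $F_{\tilde g}$ on $K$, and by convexity a global one. The two sets of minimizers also coincide in this neighborhood. Hence $u(g)$ locally minimizes the two-norm on the convex set of minimizers of $F_{\tilde g}$, and so it does so globally. This proves $u(\tilde g)=u(g)$.

The sum is at most $\|X\|_2^2\le\lambda$. It is also at most $\sum_{i\in S(g)}x_i\le u(g)\cdot X/q\le2/\delta^2$. ■

The set $S(g)$ itself depends on the perturbation. The next lemma shows that this dependence costs nothing.

**Lemma 7** *For $s=\pm1$, the total variation distance between the distributions of $u(G)$ and $u(G-sX)$ is at most $\gamma/4$.*

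**Proof** Coordinate $i$ of $G-sX$ has density $f_i(z)=f(z+sx_i)$, which is supported in $\mathbb R_+$. Let $\rho_i=\int\sqrt{ff_i}$. This is positive because $b>1$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/b^2$. By the Cauchy–Schwarz inequality,

$$2(1-\rho_i)=\int\bigl(\sqrt{f}-\sqrt{f_i}\bigr)^2\le\frac{\pi^2x_i^2}{b^2}. \tag{4}$$

By Lemma 6, for each $S\subseteq\{1,\dots,n\}$ there is a measurable set $A_S\subseteq\mathbb R_+^S$ such that $S(g)=S$ exactly when $g_S\in A_S$. Also, $u(g)$ is a function of the record $Y(g)=(S(g),g_{S(g)})$. It therefore suffices to compare $Y(G)$ with $Y(G-sX)$.

If $g$ has a product density $\prod_ih_i$ on $\mathbb R^n_+$, then $Y(g)$ has density $\prod_{i\in S}h_i(z_i)$ at a point $(S,z)$ of the disjoint union of the sets $A_S$. Here $\mathbb R_+^\emptyset$ is a single point of measure one.

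Let $P$ and $Q$ be the densities of the two records. Let $\tilde G$ have independent coordinates with densities $\sqrt{ff_i}/\rho_i$. Then

$$\int\sqrt{PQ}=\sum_S\int_{A_S}\prod_{i\in S}\sqrt{f(z_i)f_i(z_i)}\,dz=\sum_S\Pr[S(\tilde G)=S]\prod_{i\in S}\rho_i .$$

By (4) and Lemma 6, every $S$ that occurs satisfies

$$\prod_{i\in S}\rho_i\ge1-\sum_{i\in S}(1-\rho_i)\ge1-\frac{\pi^2\kappa}{2b^2}.$$

The same lower bound thus holds for $\int\sqrt{PQ}$. Using the Cauchy–Schwarz inequality once more,

$$\frac12\int|P-Q|\le\left(2-2\int\sqrt{PQ}\right)^{1/2}\le\frac{\pi\sqrt\kappa}{b}=\frac\gamma4 .$$

■

We can now compare both prices with the same random leader.

**Lemma 8** *The prices satisfy $(p_1+p_{-1})/2\ge\delta-7\gamma\delta/8$.*

**Proof** Let $\phi_s=\min(2\delta,\ell_s)$. These functions take values in $[0,2\delta]$, and $\phi_1(u)+\phi_{-1}(u)=2\delta$ for every $u$. Lemmas 5 and 7 give

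$$p_s\ge\mathbb E\,\phi_s(u(G-sX))-3\eta\ge\mathbb E\,\phi_s(u(G))-\frac{\gamma\delta}2-\frac{3\gamma\delta}8 .$$

Averaging over the two signs proves the lemma. ■

It remains to combine the lemmas and estimate $B$.

**Proof of Theorem 1** Consider a mistake with true sign $s$. The estimate of $p_s$ was at least the estimate of $p_{-s}$, so $p_s\ge p_{-s}-\gamma\delta/4$. By Lemma 8,

$$p_s\ge\frac{p_1+p_{-1}}2-\frac{\gamma\delta}8\ge(1-\gamma)\delta .$$

By Lemma 3, the number of mistakes is at most $(BH(C)+N)/((1-\gamma)\delta)$.

Write $a=\delta\sqrt\lambda$ and $\Lambda=\ln(1+a)$. Concavity and monotonicity of the logarithm give

$$\delta\sqrt\kappa=\min(a,\sqrt2)\le\frac{\sqrt2}{\ln(1+\sqrt2)}\,\Lambda\le1.61\,\Lambda .$$

Also $\ln(1+\lambda q)=\ln(1+a^2)\le2\Lambda$, and $1\le\sqrt\kappa/\gamma$. Therefore

$$B\le\bigl(1.61(4\pi+1)+16\bigr)\frac{\Lambda}{\gamma\delta}\le\frac{38\,\Lambda}{\gamma\delta}.$$

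■

## 4. Analyzing the Mistake-bound

We first show that the bound cannot be improved, and then consider the cost of achieving it. We keep the notation $a=\delta\sqrt\lambda$ and $\Lambda=\ln(1+a)$.

### 4.1 Optimality of the Algorithm

**Theorem 9** *Let $n\ge\lambda\ge1$, $\delta\in(0,1]$, $H\ge3$ and $N\ge0$. There is a sequence of*

$$T\ge\frac{H\ln(1+\delta\sqrt\lambda)}{1440\,\delta^2}+\left\lfloor\frac N\delta\right\rfloor$$

*instances in $\{0,1\}^n$, each with at most $\lambda$ ones, for which every labeling is generated by a concept sequence with margin $\delta$, shift at most $H$, and noise at most $N$. Consequently every deterministic learner can be forced to make $T$ mistakes, and every randomized learner can be forced to make $T/2$ in expectation.*

Theorem 1 is thus tight in all four parameters at once. For deterministic learners, its coefficient $1/(1-\gamma)$ on $N/\delta$ can be brought arbitrarily close to the best possible value, which is one.

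The construction repeats a block of trials, as Auer and Warmuth (1998) do for disjunctions. Inside a block it combines two standard devices: attributes indexed by sign patterns (Littlestone, 1988), and the following fact in the style of Kashin (1977).

**Lemma 10** *For $m\ge1$ and $J=16m$, there are $\xi_1,\dots,\xi_J\in\{\pm1\}^m$ such that the set $\{\frac1J\sum_jz_j\xi_j:z\in[-1,1]^J\}$ contains the Euclidean ball of radius $1/5$ about the origin.*

**Proof** Choose the $\xi_j$ independently and uniformly. Khintchine's inequality with its sharp constant (Szarek, 1976) states that $\mathbb E|\xi_1\cdot v|\ge\|v\|_2/\sqrt2$. Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|v\|_2=1}\Bigl(\mathbb E|\xi_1\cdot v|-\frac1J\sum_j|\xi_j\cdot v|\Bigr)\le2\,\mathbb E\Bigl\|\frac1J\sum_j\epsilon_j\xi_j\Bigr\|_2\le2\sqrt{\frac mJ}=\frac12 .$$

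So for some choice of the $\xi_j$, every unit vector $v$ has $\frac1J\sum_j|\xi_j\cdot v|\ge1/\sqrt2-1/2>1/5$. The left side is the support function of the convex set in the statement. ■

**Proof of Theorem 9** We use at most $\lambda$ attributes and set the others to zero. Let $e_1$ be the first unit vector.

A *block* of length $L$ and cost $h\le2$ is a list of $L$ binary instances together with a base value $\beta\in[0,1]$. Every labeling of the list must be realized, with margin $\delta$ and no noise, by a single $U\ge\beta e_1$ with $\|U-\beta e_1\|_1\le h$.

Given a block, begin with $\lfloor N/\delta\rfloor$ copies of the instance $e_1$ and use the target $e_1$. Either label then has noise $\delta$. Follow these trials with $\lfloor(H-1)/h\rfloor\ge H/(3h)$ copies of the block. All the targets dominate $\beta e_1$, so reaching $e_1$ costs $1$ and each copy of the block adds at most $h$. The total shift is at most $H$.

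It remains to find a block with $L/h\ge\Lambda/(480\delta^2)$. There are three cases.

*Case 1: $\lambda<64$.* Use the single instance $e_1$, the targets $(1\pm\delta)e_1$, and $\beta=1-\delta$. Since $\Lambda\le8\delta$, we have $L/h=1/(2\delta)\ge\Lambda/(16\delta^2)$.

*Case 2: $\lambda\ge64$ and $\delta>1/5$.* Let $k=\lfloor\log_2\lambda\rfloor$, and index the attributes by $\omega\in\{\pm1\}^k$. In instance $l\le k$, attribute $\omega$ equals $(1+\omega_l)/2$. A labeling $\sigma$ is realized by putting weight $2$ on attribute $\sigma$. With $\beta=0$, this gives $L/h=k/2\ge\Lambda/2\ge\Lambda/(50\delta^2)$.

*Case 3: $\lambda\ge64$ and $\delta\le1/5$.* Set

$$m=\left\lfloor\min\left(\frac\lambda{64},\frac1{25\delta^2}\right)\right\rfloor\ge1,\qquad k=\left\lfloor\log_2\frac{\lambda}{32m}\right\rfloor\ge1,\qquad\mu=5\delta\sqrt m\le1,$$

and take $\xi_1,\dots,\xi_J$ from Lemma 10. The first attribute is always one. The others are indexed by pairs $(j,\omega)$ with $j\le J$ and $\omega\in\{\pm1\}^k$. This uses $1+16m2^k\le\lambda$ attributes.

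There is one instance for each pair $(l,i)$ with $l\le k$ and $i\le m$. In it, attribute $(j,\omega)$ equals $(1+\omega_l\xi_{j,i})/2$.

Consider a labeling $\sigma^1,\dots,\sigma^k\in\{\pm1\}^m$. Choose $z^l\in[-1,1]^J$ with $\frac1J\sum_jz_j^l\xi_j=\sigma^l/(5\sqrt m)$. Give the first attribute weight $\beta=1-\mu$, and let

$$u_{j,\omega}=\frac{2\mu}J\prod_{l=1}^k\frac{1+\omega_lz^l_j}2 .$$

For each $j$, the product is a probability distribution on $\omega$ under which $\omega_l$ has mean $z_j^l$. These weights therefore sum to $h=2\mu$, and the score of instance $(l,i)$ is

$$1-\mu+\frac\mu J\sum_j(1+z_j^l\xi_{j,i})=1+\delta\sigma_i^l .$$

We have a block with $L/h=k\sqrt m/(10\delta)$.

The choice of $m$ gives $\delta\sqrt m\ge\min(a,1)/12$. If $a\le4$, then $k\min(a,1)\ge a/4\ge\Lambda/4$. If $a>4$, then $k\ge\log_2(25a^2/64)\ge\log_2(1+a)\ge\Lambda$. In both cases $L/h\ge\Lambda/(480\delta^2)$.

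For the final claims, contradict every prediction of a deterministic learner, and use uniformly random labels against a randomized one. ■

### 4.2 Algorithm Costs and Remedies

The work function need not be tabulated. By (2), it is determined by the examples on which mistakes were made. Below, an arithmetic operation, a logarithm, or a draw from $f$ counts as one step. We assume without loss of generality that $\lambda\le n$.

**Lemma 11** *Let $\beta\in(0,1)$. The prices can be estimated so that, with probability at least $1-\beta$, the required accuracy holds on all trials. Trial $t$ takes time polynomial in $n$, $1/\gamma$, $\ln(1/\delta)$, $\ln(t/\beta)$ and the number $m$ of earlier mistakes.*

**Proof** Fix $g\in[1,1+b]^n$. By (2), each minimum in $\Delta_s(g)$ is a convex program in the $n(m+1)$ variables $v^1,\dots,v^m,u$. Its objective is at most $2(m+1)$ at the origin.

If $A$ is the total movement of the path, then $A\ge\|u\|_1$ and $A\ge\|v^j\|_1$ for each $j$. The objective is at least $B(A-\|u\|_1)+\|\overline u\|_1$. Hence a minimizer has $\|u\|_1\le n+2(m+1)$ and $A\le n+4(m+1)$. We may therefore minimize over a box of polynomial size.

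The objective has explicit subgradients, of norm polynomial in $n$, $m$ and $B$. The ellipsoid method thus finds $\Delta_s(g)$ to within $\gamma\delta/16$ in the stated time.

After seeing $X^t$, average $\min(2\delta,\Delta_s(g))$ over $\lceil512\gamma^{-2}\ln(8t^2/\beta)\rceil$ fresh draws of $G$. By Hoeffding's inequality, the probability that either sampling error exceeds $\gamma\delta/16$ is at most $\beta/(2t^2)$. These probabilities sum to less than $\beta$. ■

This is much slower than Winnow. When speed matters, part of the improvement can be kept by giving each attribute a separate Winnow weight for each scale of its values.

Assume $\|X^t\|_1\le\lambda$, and for this variant set $\varepsilon=1/\lambda$ and $\eta=\delta/6$. Keep weights $w_{i,k}$ for $k\ge0$. They start at $\varepsilon$ and are stored only once used. For $x_i>0$, let $k(i)$ be the integer with $1/2<2^{k(i)}x_i\le1$. Predict $1$ exactly when

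$$p=\sum_{i:x_i>0}(w_{i,k(i)}-\varepsilon)x_i\ge1 .$$

On a mistake with true sign $s$, multiply each $w_{i,k(i)}$ by $\exp(\eta s2^{k(i)}x_i)$, and reset it to $\varepsilon$ if it falls below $\varepsilon$. A trial takes time linear in the number of active attributes.

**Theorem 12** *This deterministic algorithm makes at most $(18\ln(1+\lambda)+28)H(C)/\delta^2+1.5\,N/\delta$ mistakes.*

**Proof** Let $z_{i,k}=\ln(w_{i,k}/\varepsilon)\ge0$. A weight increases only when $p<1$, and then $w_{i,k}<\varepsilon+2^{k+1}$ before the update. So $z_{i,k}\le\ln(1+\lambda)+(k+1)\ln2+1/6$ at all times, and

$$\sum_k2^{-k}z_{i,k}\le Z:=2\ln(1+\lambda)+3.11 .$$

For the current target $U=(u_1,\dots,u_n)$, define

$$\Phi=\sum_{i,k}2^{-k}\psi(z_{i,k},u_i),\qquad\psi(z,u)=\varepsilon(e^z-1-z)-uz .$$

Resetting a weight does not increase $\Phi$, since $\psi(z,u)\ge0=\psi(0,u)$ for $z<0$. Using $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$ and $2^{k(i)}x_i\le1$, a mistake on trial $t$ changes $\Phi$ by at most

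$$\eta s(p-U\cdot X)+\eta^2(p+1).$$

On a mistake, $s(p-1)=-|p-1|$ and $s(1-U\cdot X)\le\aleph^t-\delta$. Since $p+1\le2+|p-1|$, the change is at most $\eta(\aleph^t-\delta+2\eta)=\eta\aleph^t-\delta^2/9$.

Changing the target from $U^t$ to $U^{t+1}$ increases $\Phi$ by at most $Z\|(U^t-U^{t+1})_+\|_1$. Initially $\Phi=0$, and $\Phi\ge0$ for the final target $U^{T+1}=0$. Hence the number $M$ of mistakes satisfies $M\delta^2/9\le ZH(C)+\eta N$. ■

This removes both $\zeta$ and $\delta$ from the logarithm in (1). By Theorem 9, the result is optimal up to a constant when $\lambda\ge\delta^{-3}$, because then $\ln(1+\lambda)\le6\Lambda$.

## 5. Bounds on Specific Problems

We now apply the results to three problems for which earlier bounds are available.

### 5.1 Fixed Concept

For a fixed target $U$ we have $H(C)=\|U\|_1$, so Theorem 1 gives the following.

**Corollary 13** *For a fixed concept $U$ without noise, the algorithm with $\gamma=1/3$ makes at most $171\|U\|_1\ln(1+\delta\sqrt\lambda)/\delta^2$ mistakes.*

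The Winnow bounds for this problem have the form $\|U\|_1/\delta^2$ times a logarithm (Littlestone, 1988, Mesterharm, 2003, Sabato et al., 2015). The results of Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) give $\|U\|_1\sqrt\lambda/\delta$ up to logarithmic factors. Corollary 13 covers both regimes, and it has no logarithmic factor in the second.

### 5.2 Tracking $r$-of-$k$ Functions

Fix an integer $r\ge1$. Suppose the instances are binary and the label is $1$ when at least $r$ attributes of a changing relevant set are active. Let $Z^+$ count the insertions into this set, including its initial members.

**Corollary 14** *Without noise, the algorithm with $\delta=1/(2r-1)$ and $\gamma=1/3$ makes at most*

$$342\,Z^+(2r-1)\ln\left(1+\frac{\sqrt\lambda}{2r-1}\right)\le342\,Z^+\sqrt\lambda$$

*mistakes.*

**Proof** Giving each relevant attribute weight $2\delta$ realizes the labels with margin $\delta$, and $H(C)=2\delta Z^+$. Apply Theorem 1. ■

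For $r=1$ this recovers the order of Mesterharm's bound for disjunctions. For a vote among the active attributes, with $r$ proportional to $\lambda$, it gives $O(Z^+\sqrt\lambda)$, whereas (1) gives $O(Z^+\lambda\ln\lambda)$.

### 5.3 Tracking Linear-threshold Functions with Negative Weights

Mesterharm observes that simulating negative weights with complemented attributes destroys sparsity. The part of our bound that is linear in $1/\delta$ does not need complemented attributes.

**Theorem 15** *Let $X^t,U^t\in\mathbb R^n$ with $\|X^t\|_2\le1$, let $\delta>0$, and let a threshold $\theta^t\in\mathbb R$ be announced with each instance. Put $U^0=0$ and*

$$V=\sum_{t=1}^T\|U^t-U^{t-1}\|_1,\qquad N=\sum_{t=1}^T\bigl(\delta-s^t(U^t\cdot X^t-\theta^t)\bigr)_+ .$$

*A variant of the algorithm makes at most $(22V+1.5N)/\delta$ mistakes.*

**Proof** Let weights range over $\mathbb R^n$. Use

$$d(v,u)=\|u-v\|_1,\qquad R_g(u)=g\cdot u,\qquad \ell_s(u)=\bigl(\delta-s(u\cdot X-\theta)\bigr)_+ .$$

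Take $b=8\pi$ and $B=b/2+2$, translate $f$ to be centered at zero, and estimate the prices to within $\delta/12$. Since $W(u)\ge B\|u\|_1$, the minima exist whenever $\|g\|_\infty\le b/2+1$.

Because $\|G\|_\infty\le B$, the proof of Lemma 3 shows that $\Psi$ starts at zero and rises by at least $p_s$ on a mistake. Because $\mathbb EG=0$, we have $\Psi\le W(U^T)\le BV+N$.

Let $u(g)$ be the least-norm minimizer of $F_g$ on $\mathbb R^n$, and let $w=u(g-sX)$. For every $v$,

$$F_g(v)+\ell_s(v)\ge F_{g-sX}(v)+\delta+s\theta\ge F_g(w)+\delta-s(w\cdot X-\theta).$$

Together with $\Delta_s\ge0$, this gives $\Delta_s(g)\ge\ell_s(u(g-sX))$.

Applying (4) to all coordinates, and finishing as in Lemma 7, shows that $G$ and $G-sX$ are within $\pi/b=1/8$ in total variation. The proof of Lemma 8 then gives $(p_1+p_{-1})/2\ge3\delta/4$. Each mistake therefore raises $\Psi$ by at least $2\delta/3$. The theorem follows because $1.5B<22$. ■

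In this variant each $\Delta_s(g)$ is the difference of the values of two linear programs, so sampling again takes polynomial time. After rescaling, instances with $\|X^t\|_2^2\le\lambda$ give $O((V\sqrt\lambda+N)/\delta)$ mistakes.

For comparison, one can predict with the current position of an algorithm that chases the hinge losses. The competitive ratios of Sellke (2020) then give $O(n(V+N)/\delta)$ mistakes for instances in $[-1,1]^n$, or $O(\sqrt{n\ln T}\,(V\sqrt\lambda+N)/\delta)$ using the Euclidean norm. Theorem 15 has no dependence on $n$ or $T$.

## 6. Conclusions

The optimal mistake bound for tracking a linear-threshold concept has order $H\ln(1+\delta\sqrt\lambda)/\delta^2+N/\delta$, and a randomized polynomial-time algorithm attains it. Small attribute values carry no penalty. The quadratic dependence on the inverse margin is needed only when $\lambda$ is at least of order $1/\delta^2$.

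We have not optimized the constant on the shift term, and it is larger than the one in Mesterharm's theorem. As with tracking Winnow, the algorithms are tuned using $\delta$ and $\lambda$. The main open question is computational: Theorem 12 achieves the optimal order in linear time per trial when $\lambda\ge\delta^{-3}$, and we do not know whether this is possible for sparser instances.
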